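# Switching bounds for optimal bidding in multidimensional Simple Clock Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroual, Akian, Bechler, Chardy and Gaubert showed that a perfectly informed player in a Simple Clock Auction has a constant optimal bid when the opponents bid straightforwardly and view the goods as ordinary substitutes. We allow complementarities and count how often the bid must change. If $c$ categories are involved in a complementarity, then $c$ changes suffice under two conditions: the opponents alone create no excess demand in these categories, and the player's needs satisfy a size restriction due to the eligibility rule. For substitutes, $c=0$ and both conditions hold automatically, so the earlier theorem is recovered. The bound is attained for every $c\geqslant2$. In an auction with two categories, neither condition is needed: two changes suffice for all valuations and any number of opponents. With three categories, dropping either condition can force a number of changes inversely proportional to the price increment. Finally, against a single opponent, the substitutes condition is necessary for constant bids to be optimal for all player valuations, initial prices and increments.

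## I. Introduction

### A. Context

In a Simple Clock Auction (SCA), each category of items has a price, which rises as long as the category is in excess demand. The format is used to sell frequency bands, and bands need not be substitutes: an operator may want one band only together with another. A rival of such an operator can bid on a band it does not want, push the operator out of the whole package, and then buy the other band cheaply. This requires changing one's bid during the auction. We ask how many changes an optimal strategy needs.

### B. Contributions

We work in the model of [1]. One player knows the valuations of the opponents, who follow straightforward bidding (SB). The total quantity requested by the player cannot increase over time; this is the eligibility rule. The player chooses all of their bids, including the first. We call a change of bid a *switch*. The main optimality result of [1], its Theorem 5, shows that no switch is needed when the goods are ordinary substitutes for the opponents.

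We extend this result to valuations with complementarities. Group the categories into *blocks*, so that complementarities occur only inside blocks, and let $C$ be the union of the blocks with at least two categories. Theorem 1 shows that $\#C$ switches suffice, and gives a static formula for the value, under two assumptions:

1. the opponents alone never create excess demand in a category of $C$;
2. in each block, the player needs no more items in total than the smallest category of the block contains.

Both hold under substitutes, where $C=\emptyset$. The first also holds against any single opponent, and the second is only needed because of the eligibility rule. Proposition 2 shows that the bound is attained in every dimension $M\geqslant 2$. Under the same assumptions, the value converges to an explicit piecewise linear function as the increments tend to zero (Corollary 4). Theorem 3 is the converse of [1, Theorem 5] for a single opponent.

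We then determine the dimension at which the assumptions start to matter. With two categories, both can be removed: for all valuations and any number of opponents, some optimal strategy has at most two switches (Theorem 5). This bound is sharp. With three categories, neither can be removed. For fixed valuations and increments of order $1/n$, every optimal strategy may need $\Omega(n)$ switches, which is the largest possible order (Theorem 6 and Proposition 7). With two opponents, this many switches may be needed even to earn a positive payoff.

### C. Related work

Optimality of a constant bid was proved for one category in [2, Proposition 10] and for ordinary substitutes in [1, Theorem 5]. Outside this class, [1, Example 1] gives an instance in which one bid on an unwanted category saves one increment. Our proof of Theorem 3 applies the idea of that example to an arbitrary violation of the substitutes condition. We know of no earlier bound on the number of switches in the presence of complementarities. For substitutes, a piecewise linear limit of the value is derived in [1, Theorem 12 and Corollary 13] from a differential inclusion. Corollary 4 uses a static formula instead.

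The argument that ascending prices do not overshoot a market-clearing price under substitutes is classical; see Kelso and Crawford [3], Milgrom [4], and Milgrom and Strulovici [5]. We use a blockwise form of it in the first step of the proof of Theorem 1. Gul and Stacchetti [6] showed that gross substitutes form a maximal domain for the existence of Walrasian equilibria. Theorem 3 is a statement of the same kind for best responses.

In matching theory, it is known that certain simple manipulations do as well as arbitrary ones [7], [8]. Bosshard and Seuken [9] study the gains from bidding on unwanted goods in sealed-bid combinatorial auctions.

### D. Notation

We write $[M]=\{1,\dots,M\}$, and $\#A$ for the cardinality of a set $A$. The canonical basis of $\mathbb R^M$ is $e_1,\dots,e_M$, and $\langle\cdot,\cdot\rangle$ is the scalar product. Inequalities between vectors are coordinatewise. The symbol $\mathbb 1_P$ equals $1$ if $P$ holds and $0$ otherwise.

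## II. Multidimensional clock auction

### A. Goods and valuations

There are $M$ categories, and category $j$ contains $m_j\geqslant1$ items. The set of bundles is $\mathcal M=\prod_j\{0,\dots,m_j\}$. The auction has an initial price $p_{\min}\in\mathbb R^M_{\geqslant0}$ and increments $\epsilon\in\mathbb R^M_{>0}$, so its prices lie in the grid $G=\prod_j(p_{\min,j}+\epsilon_j\mathbb Z_{\geqslant0})$.

A valuation is a nondecreasing function $v:\mathcal M\to\mathbb R$ with $v(0)=0$. Buying $k$ at price $p$ gives the payoff $v(k)-\langle k,p\rangle$. The player has valuation $w$ and the opponents have valuations $v_1,\dots,v_N$. No concavity is assumed.

### B. Straightforward opponents

**Definition 1.** At price $p\in\mathbb R^M_{\geqslant0}$, opponent $i$ demands the lexicographically smallest maximizer of $v_i(\delta)-\langle\delta,p\rangle$ over $\delta\in\mathcal M$. The sum of the opponents' demands is denoted by $\mathcal D(p)$.

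As in [1], these demands depend only on the current price. Let $\mathcal H$ be the union of the finitely many hyperplanes on which some opponent gets equal payoffs from two distinct bundles. Then $\mathcal D$ is locally constant outside $\mathcal H$. Put $\bar v=\max_iv_i(m)$ and $\eta(\theta)=(\theta,\theta^2,\dots,\theta^M)$.

**Lemma 1.** *Let $p\in\mathbb R^M_{\geqslant0}$.*

*(i) For all $j$ and $\theta>0$, $\mathcal D_j(p+\theta e_j)\leqslant\mathcal D_j(p)$.*

*(ii) If $\hat p\geqslant p$, and $\mathcal D_j(p)=0$ whenever $\hat p_j>p_j$, then $\mathcal D(\hat p)=\mathcal D(p)$.*

*(iii) If $p_j>\bar v$, then $\mathcal D_j(p)=0$.*

*(iv) For all small $\theta>0$, we have $p+\eta(\theta)\notin\mathcal H$ and $\mathcal D(p+\eta(\theta))=\mathcal D(p)$.*

*Proof.* It suffices to treat each opponent separately.

(i) Let $\delta$ and $\hat\delta$ be the demands at $p$ and $p+\theta e_j$. Adding the two optimality inequalities gives $\theta(\hat\delta_j-\delta_j)\leqslant0$.

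(ii) The bundle demanded at $p$ keeps its payoff, and no payoff increases. So the set of maximizers can only shrink, and it still contains this bundle.

(iii) Every bundle containing an item of category $j$ has a negative payoff.

(iv) Along the curve $p+\eta(\theta)$, the equation of each hyperplane is a nonconstant polynomial in $\theta$, and so has finitely many roots. For small $\theta$, the maximizers at $p+\eta(\theta)$ are those maximizers $\delta$ at $p$ that minimize $\langle\delta,\eta(\theta)\rangle$. This selects the lexicographically smallest one. ∎

Our examples use *package valuations*, also known as XOR bids [10]. We list some bundles, called packages, with positive values. Then $v(\delta)$ is the largest value of a package contained in $\delta$, or $0$ if there is none. The *surplus* of a package is its listed value minus its price. Since prices are nonnegative, such an opponent demands the lexicographically smallest package of maximal surplus if this surplus is positive, and nothing otherwise.

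### C. Strategies against SB

If the player bids $k$ at price $p$, the next price is

$$T(k,p)=p+\sum_{j\in[M]}\epsilon_j\,\mathbb 1_{k_j+\mathcal D_j(p)>m_j}\,e_j .$$

The pair $(k,p)$ is *closing* if $k+\mathcal D(p)\leqslant m$, that is, if $T(k,p)=p$. The auction then ends.

**Definition 2.** A *strategy* is a sequence of bids $k^0,\dots,k^R\in\mathcal M$, with prices $p^0=p_{\min}$ and $p^{t+1}=T(k^t,p^t)$, such that:

- $\|k^t\|_1$ is nonincreasing in $t$ (the eligibility rule);
- $R$ is the first round $t$ at which $(k^t,p^t)$ is closing.

Its *outcome* is $(k^R,p^R)$ and its payoff is $w(k^R)-\langle k^R,p^R\rangle$. A *phase* is a maximal run of equal bids. The number of *switches* is the number of phases minus one.

By Lemma 1(iii), $R\leqslant\sum_j(1+\bar v/\epsilon_j)$, so there are finitely many strategies. The *value* $W_\epsilon(p_{\min})$ is their largest payoff. In the notation of [1], it is $\max_kW(k,p_{\min})$.

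The authors of [1] assume that no ties occur on $G$, in which case the tie-breaking rule is irrelevant. Our lower bounds on the number of switches also hold in that setting. Indeed, replace $p_{\min}$ by $p_{\min}+\eta(\theta)$, with $\theta$ small and outside a countable set. The new grid avoids $\mathcal H$. By Lemma 1(iv), the strategies are unchanged, and their payoffs decrease by arbitrarily small amounts.

## III. Optimality of a strategy with few switches

### A. Blocks of complementary categories

**Definition 3.** Two distinct categories $i,j$ are *linked* if $\mathcal D_j(p+\theta e_i)<\mathcal D_j(p)$ for some $p$ and $\theta>0$, or if the same holds with $i$ and $j$ exchanged. The *blocks* are the connected components of this relation. We denote by $C$ the union of the blocks with at least two elements.

**Lemma 2.** *Let $B$ be a block. If $p\leqslant q$ and $p_j=q_j$ for all $j\in B$, then $\mathcal D_j(p)\leqslant\mathcal D_j(q)$ for all $j\in B$.*

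*Proof.* Raise the prices outside $B$ one at a time. None of these categories is linked to a category of $B$. ∎

In [1], goods are *(ordinary) substitutes* if $\mathcal D_j(p)\leqslant \mathcal D_j(q)$ whenever $p\leqslant q$ are prices without ties and $p_j=q_j$. By Lemmas 1(iv) and 2, this is equivalent to $C=\emptyset$.

**Definition 4.** A bundle $k$ *fits* if $\sum_{j\in B}k_j\leqslant\min_{j\in B}m_j$ for every block $B$.

**Assumption 1.** For all $j\in C$ and all prices $p$, we have $\mathcal D_j(p)\leqslant m_j$.

**Assumption 2.** For every bundle $k$, some bundle $k'\leqslant k$ fits and satisfies $w(k')=w(k)$.

Assumption 1 holds when $N=1$. When $C=\emptyset$, it is void and every bundle fits.

### B. Main result on optimality

**Theorem 1.** *Suppose that Assumption 1 holds. Let $(k,q)\in\mathcal M\times G$ be a closing pair such that $k$ fits. Then some strategy with at most $\#C$ switches has an outcome $(k,q')$ with $q'\leqslant q$.*

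*If Assumption 2 also holds, then some optimal strategy has at most $\#C$ switches, and*

$$W_\epsilon(p_{\min})=\max\{w(k)-\langle k,q\rangle:\ k\in\mathcal M,\ q\in G,\ k+\mathcal D(q)\leqslant m\}.\tag{1}$$

*Proof.* For $S\subseteq C$, define a bid $\beta(S)$ as follows. For each block $B$ and each $j\in B$,

$$\beta(S)_j=\begin{cases}k_j&\text{if }B\cap S=\emptyset,\\ m_j\,\mathbb 1_{j\in S}&\text{otherwise.}\end{cases}$$

In particular, $\beta(\emptyset)=k$. For $p\in G$ with $p\leqslant q$, let $S(p)=\{j\in C:p_j<q_j\}$. At price $p$, the player bids $k$ if $(k,p)$ is closing, and $\beta(S(p))$ otherwise.

*Step 1: the price never exceeds $q$.* Let $p\leqslant q$. Since both lie in $G$, it suffices to show that the bid $\beta(S(p))$ raises no coordinate $j$ with $p_j=q_j$. Let $B$ be the block of such a $j$.

If $B$ meets $S(p)$, then $j\in C$ and the player bids $0$ on $j$. By Assumption 1, $p_j$ does not rise. Otherwise, $p$ and $q$ agree on $B$, and the player bids $k_j$. Lemma 2 gives $k_j+\mathcal D_j(p)\leqslant k_j+\mathcal D_j(q)\leqslant m_j$.

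*Step 2: the auction ends with the bid $k$.* Suppose that $(\beta(S(p)),p)$ is closing. We show that $(k,p)$ is closing, so that the player in fact bids $k$ at $p$.

For $j\in S(p)$ we have $\beta(S(p))_j=m_j$, hence $\mathcal D_j(p)=0$. Let $\hat p$ agree with $q$ on $C$ and with $p$ elsewhere. By Lemma 1(ii), $\mathcal D(\hat p)=\mathcal D(p)$. For $j\in C$, Lemma 2 then yields

$$\mathcal D_j(p)=\mathcal D_j(\hat p)\leqslant\mathcal D_j(q)\leqslant m_j-k_j .$$

For $j\notin C$, the inequality $\mathcal D_j(p)\leqslant m_j-k_j$ holds because $\beta(S(p))_j=k_j$.

*Step 3: switches and eligibility.* The bids have the form $\beta(S^0),\dots,\beta(S^R)$ with $C\supseteq S^0\supseteq\dots\supseteq S^R=\emptyset$. Hence there are at most $\#C$ switches.

While a block $B$ meets $S^t$, the total bid on $B$ is $\sum_{j\in B\cap S^t}m_j$. This quantity is nonincreasing and at least $\min_{j\in B}m_j$. Afterwards the total is $\sum_{j\in B}k_j$, which is no larger because $k$ fits. So the eligibility rule holds, and the first assertion is proved.

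Now let Assumption 2 hold. Any closing pair $(k,q)$ can be replaced by a closing pair $(k',q)$ in which $k'$ fits, without lowering the payoff. By the first assertion, a strategy with at most $\#C$ switches earns at least this payoff. Since every outcome is a closing pair, the second assertion follows. ∎

For $C=\emptyset$, the strategy is constant. To recover [1, Theorem 5], in which the first bid is prescribed, apply the first assertion from the price $p^1$ to the outcome of an optimal continuation.

The hypothesis that $k$ fits was used only to check eligibility. Thus, in an auction without this rule, $\#C\leqslant M$ switches suffice against a single opponent, whatever the two valuations.

### C. Sharpness of the bound

**Proposition 2.** *For every $M\geqslant2$, there is an auction with $M$ categories and one opponent, satisfying Assumptions 1 and 2, in which every optimal strategy has at least $M$ switches.*

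*Proof.* Put $r=M-1$, $\mu=2r$ and $f=e_1+\dots+e_r$. Let $m=(\mu,\dots,\mu)$, $p_{\min}=0$ and $\epsilon=(1,\dots,1)$. Choose $z\in\mathbb Z^r_{>0}$ that is not a linear combination of fewer than $r$ vectors of $\{0,1\}^r$. This is possible because finitely many proper subspaces cannot cover $\mathbb Z^r_{>0}$. Put $Z=\|z\|_1$ and $Y=Z+1$.

Given a price $p$, write $u_j=z_j-p_j$ for $j\in[r]$, $U=\sum_ju_j$ and $y=p_M$. The opponent has the following packages.

| Package | Value | Surplus |
|---|---|---|
| $\mu e_j$, for $j\in[r]$ | $\mu z_j-1$ | $\mu u_j-1$ |
| $\mu f$ | $\mu Z$ | $\mu U$ |
| $m$ | $\mu(Z+Y)$ | $\mu U+\mu(Y-y)$ |
| $(\mu-1)f+e_M$ | $(\mu-1)Z+Y+\frac12$ | $(\mu-1)U+Y-y+\frac12$ |

At grid points with $u\geqslant0$, comparing surpluses gives

$$\mathcal D(p)=\begin{cases}m&\text{if }y<Y,\\ \mu f&\text{if }y\geqslant Y\text{ and }U\geqslant1,\\ (\mu-1)f+e_M&\text{if }y=Y\text{ and }U=0,\\ 0&\text{if }y>Y\text{ and }U=0.\end{cases}\tag{2}$$

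Let $w(k)=(2Z+1)\mathbb 1_{k\geqslant2f}$. Since $\|2f\|_1=\mu$, the bundle $2f$ fits, and both assumptions hold.

If $k\geqslant 2f$, the remaining supply $m-k$ contains no package. A positive payoff therefore requires a final demand of $0$, which forces $u\leqslant0$ by the first row of the table. So the payoff is at most $1$, with equality only if $u=0$ at the end. The pair $(2f,(z,Y+1))$ is closing, so the value is $1$ by Theorem 1. Hence an optimal strategy keeps $u\geqslant0$ throughout, and ends with $U=0$ and $y>Y$.

Fix such a strategy. Call a phase *lateral* if its bid $l$ satisfies $l_j\geqslant1$ for some $j\in[r]$. By (2), when $U\geqslant1$ or $y<Y$, a price $p_j$ with $j\in[r]$ rises exactly when $l_j\geqslant1$. We identify three disjoint groups of phases.

- *At least $r$ lateral phases start with $U\geqslant1$.* Indeed, $z$ is a linear combination of the vectors $(\mathbb 1_{l_j\geqslant1})_{j\in[r]}$ associated with these phases.
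- *Some phase is not lateral.* Otherwise $U$ reaches $0$ within $Z$ rounds, when $y\leqslant Z<Y$. The next bid then makes some $u_j$ negative.
- *The last phase is lateral and starts with $U=0$.* In some round, $y$ rises from $Y$ to $Y+1$. This requires $\mathcal D_M\geqslant1$, so $U=0$ and the demand is $(\mu-1)f+e_M$. Since $p_1$ does not rise in that round, the bid has $l_1\leqslant1$. The final bid is at least $2f$, so its phase starts later.

Thus there are at least $r+2=M+1$ phases. ∎

### D. Necessity of the substitutes condition

**Theorem 3.** *Suppose that there is a single opponent. A constant strategy is optimal for all $w$, $p_{\min}$ and $\epsilon$ if and only if the goods are substitutes.*

*More precisely, if they are not, there exist $w$, $p_{\min}$ and $\alpha>0$ with the following property. For $\epsilon=(h,\dots,h)$, with $h$ small enough and outside a countable set, a strategy with one switch earns $\alpha$, whereas every strategy that is constant from round $1$ onwards earns at most $0$.*

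*Proof.* Sufficiency is contained in Theorem 1. Suppose that $\mathcal D_j(p+\theta e_i)<\mathcal D_j(p)$ with $i\neq j$ and $\theta>0$. By Lemma 1(iv), we may assume that both prices lie outside $\mathcal H$. The segment joining them then meets $\mathcal H$ in finitely many points, and $\mathcal D_j$ drops at one of them, say $z$.

Choose $s>0$ such that the points $z+\tau e_i$ with $0<|\tau|\leqslant s$ lie on the segment and outside $\mathcal H$. The demand there is a bundle $\delta^+$ for $\tau<0$ and a bundle $\delta^-$ for $\tau>0$, with $\delta^-_j<\delta^+_j$. Lemma 1(ii) shows that $\delta^+_i\geqslant1$.

Let $p_{\min}=z-se_i$, and choose $\rho>0$ such that $\mathcal D=\delta^+$ on $p_{\min}+[0,2\rho]^M$. Put

$$\kappa=m_j-\delta^+_j+1\in[m_j],\qquad w(l)=\kappa(z_j+\rho)\,\mathbb 1_{l_j\geqslant\kappa}.$$

Take $h<\min(s,\rho)$ with $s/h\notin\mathbb Z$.

The bid $m_ie_i+(\kappa-1)e_j$ has norm at least $\kappa$ and raises only $p_i$, until $p_i$ exceeds $z_i$. The bid $\kappa e_j$ then ends the auction. This earns $\alpha=\kappa\rho$.

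Now consider a strategy that is constant from round $1$, with final bid $l$. If $l_j<\kappa$, its payoff is at most $0$. If $l_j\geqslant\kappa$, the bid $l$ raises $p_j$ whenever the demand is $\delta^+$; in particular, the strategy does not end at round $0$. By induction on the rounds $t\geqslant 1$, as long as $p_j<z_j+\rho$, every price has risen by at most $p_j-z_j+h<2\rho$, so the demand is $\delta^+$ and $p_j$ rises again. Hence the final price satisfies $p_j\geqslant z_j+\rho$, and the payoff is at most $0$. ∎

### E. Value for vanishing increments

A set is *semilinear* if it is a finite union of sets defined by finitely many weak or strict affine inequalities. A function is semilinear if its graph is. Such a function is piecewise linear, but may be discontinuous. Semilinear sets are stable under Boolean operations and projections [11].

**Corollary 4.** *Under Assumptions 1 and 2, for every initial price $p$, the value $W_\epsilon(p)$ converges as $\|\epsilon\|_\infty\to0$ to*

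$$\mathcal W(p)=\sup\{w(k)-\langle k,q\rangle:\ k\in\mathcal M,\ q\geqslant p,\ k+\mathcal D(q)\leqslant m\}.$$

*The function $\mathcal W$ is semilinear.*

*Proof.* Clearly $W_\epsilon(p)\leqslant\mathcal W(p)$. Let $(k,q)$ be closing with $q\geqslant p$. By Lemma 1(iv), every neighborhood of $q$ contains a nonempty open set of prices above $q$ on which the demand is $\mathcal D(q)$. This set meets the grid once $\|\epsilon\|_\infty$ is small. By (1), $\liminf W_\epsilon(p)\geqslant w(k)-\langle k,q\rangle$, which proves convergence.

The level sets of $\mathcal D$ are semilinear, and the graph of $\mathcal W$ is obtained from them and from affine inequalities by Boolean operations and projections. ∎

In particular, the limit does not depend on the ratios between the increments.

## IV. Auctions with two categories

In this section $M=2$. The valuations and the number of opponents are arbitrary, and Assumptions 1 and 2 are not made. The player may now be unable to stop a price from rising. We show that it is enough to use two extreme bids before the final one, as in bang-bang control.

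### A. Dynamics under an extreme bid

Identify $G$ with $\mathbb Z^2_{\geqslant0}$ by counting increments, so that the auction starts at $0$. Fix a strategy with outcome $(k,q)$, and put

$$K=\|k\|_1,\qquad a=\big(\max(K-m_2,0),\,m_2\big),\qquad b=\big(m_1,\,\max(K-m_1,0)\big).\tag{3}$$

Both $a$ and $b$ have norm at least $K$. By the eligibility rule, every bid $l$ of the fixed strategy has norm at least $K$, and hence satisfies $l_1\geqslant a_1$.

Call a point $x$ *forced* if $a_1+\mathcal D_1(x)>m_1$. Define

$$A(x)=\begin{cases}x+e_2&\text{if }x\text{ is not forced},\\ x+e_1+e_2&\text{if }x\text{ is forced and }\mathcal D_2(x)\geqslant1,\\ x+e_1&\text{if }x\text{ is forced and }\mathcal D_2(x)=0.\end{cases}$$

Thus $A(x)=T(a,x)$ unless $(a,x)$ is closing, in which case $A$ continues vertically. Parts (i) and (ii) of Lemma 1 give, respectively,

$$A(x)=x+e_2\ \Longrightarrow\ A(x+e_1)=x+e_1+e_2,\tag{4}$$

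$$A(x)=x+e_1\ \Longrightarrow\ A(x+e_2)=x+e_1+e_2.\tag{5}$$

By Lemma 1(iii), points with a large first coordinate are not forced. So the $A$-orbit of any point $x$ of the strip $\Sigma=\{x:x_2\leqslant q_2\}$ eventually leaves $\Sigma$. Let $(u,q_2)$ be its last point in $\Sigma$, and set

$$H(x)=\max(u,\,q_1-1).$$

Then $H(x)\geqslant x_1$, and $H(x)=H(A(x))$ whenever $A(x)\in\Sigma$. If $H(x)=q_1$, the orbit of $x$ passes through $q$.

Since $a_1\leqslant k_1$, the point $q$ is not forced. By Lemma 1(i), neither is any point $(u,q_2)$ with $u\geqslant q_1$. Hence $H(u,q_2)=u$ for all $u\geqslant q_1$.

**Lemma 3.** *Let $x\in\Sigma$. Then*

*(a) $H(x+e_1)-H(x)\in\{0,1\}$;*

*(b) if $x_2<q_2$, then $H(x)-H(x+e_2)\in\{0,1\}$.*

*Proof.* We first prove (a) on the row $x_2=q_2$. It is clear for $x_1\geqslant q_1$. If $x_1<q_1$, then $H(x)$ and $H(x+e_1)$ lie in $\{q_1-1,q_1\}$, because no orbit passes beyond $q$ within this row. Moreover, $H(x)=q_1$ implies $A(x)=x+e_1$, and then $H(x+e_1)=q_1$.

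Now assume (a) on row $y+1\leqslant q_2$, and let $x$ lie on row $y$. We prove (b) by induction on the number of horizontal steps with which the orbit of $x$ begins.

- If $A(x)=x+e_2$, the difference in (b) is $0$.
- If $A(x)=x+e_1+e_2$, it equals $H(x+e_1+e_2)-H(x+e_2)$, and (a) on row $y+1$ applies.
- If $A(x)=x+e_1$, it equals $H(x+e_1)-H(x+e_1+e_2)$ by (5), and (b) at $x+e_1$ applies.

We deduce (a) on row $y$.

- If $A(x)=x+e_1$, the difference in (a) is $0$.
- If $A(x)=x+e_1+e_2$, it equals $H(x+e_1)-H(x+e_1+e_2)$, and (b) applies.
- If $A(x)=x+e_2$, it equals $H(x+e_1+e_2)-H(x+e_2)$ by (4), and (a) on row $y+1$ applies.

The lemma follows by downward induction on $y$. ∎

### B. Optimality of two switches

**Theorem 5.** *Let $M=2$. Let $(k,q)$ be the outcome of any strategy, and define $a,b$ by (3). Then some outcome $(k,q')$ with $q'\leqslant q$ is obtained by a strategy of the following form: bid $m$ for zero or more rounds, then one fixed bundle among $a,b$ for zero or more rounds, and finally bid $k$ once.*

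*In particular, for all valuations and any number of opponents, some optimal strategy has at most two switches.*

*Proof.* Any sequence of this form obeys the eligibility rule. Let $x^0=0,x^1,\dots$ be the prices generated by the constant bid $m$. Let $\sigma$ be the first index such that $\mathcal D(x^\sigma)=0$, or $x_1^\sigma=q_1$, or $x_2^\sigma=q_2$. Then $x^\sigma\leqslant q$, and the bid $m$ does not end the auction before round $\sigma$.

If $\mathcal D(x^\sigma)=0$, the player bids $k$ in round $\sigma$ and we are done. The other two cases are symmetric, since we only use parts (i)–(iii) of Lemma 1. So assume that $x_1^\sigma=q_1$. Then $H(x^\sigma)\geqslant q_1$.

We claim that $H$ is nondecreasing along the given strategy. Consider one of its steps $x\to x'=T(l,x)$. If $x'=x+e_1$, Lemma 3(a) applies. Otherwise the second price rises, so $\mathcal D_2(x)\geqslant1$ and $A(x)$ lies on the same row as $x'$. Since $l_1\geqslant a_1$, we have $A(x)\leqslant x'$. Lemma 3(a) gives $H(x)=H(A(x))\leqslant H(x')$, which proves the claim. Therefore $H(0)\leqslant H(q)=q_1$.

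By Lemma 3, $H(x^{t+1})\leqslant H(x^t)+1$ for all $t<\sigma$. As $H$ is integer-valued, there is $s\leqslant\sigma$ with $H(x^s)=q_1$. The $A$-orbit of $x^s$ thus passes through $q$.

Let $q'$ be the first point of this orbit such that $q'=q$ or $(a,q')$ is closing. Then $q'\leqslant q$, and bidding $a$ from round $s$ leads to $q'$ without ending the auction. It remains to show that $(k,q')$ is closing.

This is clear if $q'=q$. Otherwise $q'$ is not forced and $\mathcal D_2(q')=0$. By Lemma 1(ii), the demand is constant on the vertical ray above $q'$, so the orbit follows this ray. Since the orbit contains $q$, we obtain $\mathcal D(q')=\mathcal D(q)\leqslant m-k$. ∎

By Proposition 2, the bound of two switches is sharp. The next example shows that the gain from the second switch need not vanish with the increments.

**Example 1.** Let $m=(3,3)$, $p_{\min}=0$ and $\epsilon=(1/n,1/n)$ with $n$ a positive integer. We use actual prices rather than grid coordinates. One opponent has packages $(3,3)$, $(3,0)$ and $(1,1)$, with values $18$, $6$ and $8$. Let $w(k)=7\cdot\mathbb 1_{k_1=3}$.

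The player can win three items of category $1$ only when the opponent demands nothing. This requires $p_1\geqslant2$ and $p_1+p_2\geqslant8$, so the payoff is at most $1$. This payoff is achieved by bidding $(3,3)$ up to the price $(2,2)$, then $(0,3)$ up to the price $(2,6)$, and finally $(3,0)$.

Suppose that a strategy with at most one switch wins these three items. Its last phase raises $p_1$ in every nonfinal round. Let $l$ be its first bid.

- Suppose $l_1\geqslant1$. The demand is $(3,3)$ whenever $p_2\leqslant p_1<5/2$, so $p_1$ rises in every round until $p_1\geqslant5/2$.
- Suppose $l_1=0$. The first phase leaves $p_1=0$. The demand is $(3,0)$ when $p_2=4$ and $p_1<1$, so $p_2\leqslant4$ when $p_1$ reaches $1$. From then on $p_2\leqslant p_1+3$, and the condition $p_1+p_2\geqslant8$ forces $p_1\geqslant5/2$.

In both cases the payoff is negative. Hence, for every $n$, a positive payoff requires two switches.

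## V. Auctions with three categories

We now show that neither assumption of Theorem 1 can be dropped when $M=3$. In both constructions the valuations are fixed, $n$ is a positive integer and $h=1/n$. Every strategy lasts $O(n)$ rounds, so the lower bounds have the largest possible order.

### A. Excess demand among the opponents

**Theorem 6.** *Let $m=(1,1,1)$, $p_{\min}=0$, $\epsilon=(h,h,h)$ and $w(k)=k_3$, so that Assumption 2 holds. There are two opponents, with valuations independent of $n$, such that the value is $1$ and every strategy with a positive payoff has at least $2n$ switches.*

*Proof.* The first opponent has packages $e_1+e_3$ and $e_2+e_3$, with values $4$ and $9$. The second has packages $e_1+e_2$ and $e_2+e_3$, with values $5$ and $4$. Call an opponent *active* if their demand is nonzero, and put $g=p_2-p_1-5$.

When active, the first opponent demands $e_1+e_3$ if $g>0$, and $e_2+e_3$ otherwise. When active, the second demands $e_1+e_2$ if $p_1<p_3+1$, and $e_2+e_3$ otherwise. The second opponent is inactive once $p_2\geqslant5$.

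To earn $1$, the player bids $e_2$ until $p_2=5$, which raises only $p_2$. The player then bids whichever of $e_1,e_2$ the first opponent currently demands. When this opponent becomes inactive, the player buys $e_3$ at $p_3=0$. No strategy earns more.

Now take a strategy with a positive payoff. It wins good $3$ and keeps $p_3<1$ throughout. While $p_2<5$, the first opponent demands $e_2+e_3$, so this strategy cannot end. Let $\tau\geqslant5n$ be the first round with $p_2=5$. Before round $\tau$, the price $p_1$ can rise only if the second opponent demands good $1$. Since prices are multiples of $1/n$,

$$p_1\leqslant p_3+1<2\qquad\text{in all rounds }t\leqslant\tau.\tag{6}$$

In the first $3n$ rounds we have $p_2<3$, so both opponents are active. In such a round, a bid of norm at least $2$ leads to a rise of $p_1$ or $p_3$. Indeed, if the second opponent demands $e_2+e_3$, then $p_3$ rises. Otherwise goods $1$ and $3$ are both demanded, and the bid contains one of them.

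If all these $3n$ bids had norm at least $2$, we would have $p_1+p_3\geqslant3$ in round $3n$, contradicting (6). By the eligibility rule, every bid from round $\tau$ onwards therefore has norm at most $1$.

From round $\tau$ onwards, the second opponent is inactive. So $p_1$ rises only when $g>0$ and the bid is $e_1$, and $p_2$ rises only when $g\leqslant0$ and the bid is $e_2$. Since $g\leqslant0$ in round $\tau$, we have $g\leqslant h$ afterwards, and each rise of $p_1$ returns $g$ to $0$. Hence two consecutive rises of $p_1$ are separated by a rise of $p_2$, and so by at least two switches.

At the end the first opponent is inactive, so $p_1\geqslant4-p_3>3$. By (6), $p_1$ rises at least $n+1$ times from round $\tau$ onwards. This requires at least $2n$ switches. ∎

### B. A binding eligibility rule

**Proposition 7.** *Let $n\geqslant6$, $m=(2,2,5)$, $p_{\min}=(0,0,h)$, $\epsilon=(2h,h,h)$ and $w(k)=\mathbb 1_{k_3=5}$. Let there be one opponent, so that Assumption 1 holds, with packages $(2,0,5)$, $(0,2,5)$ and $(1,1,1)$, each of value $1$. Then every optimal strategy has at least $n/27-2$ switches.*

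*Proof.* Put $d=p_1-p_2$. When $p_3=h$, the surplus of $(1,1,1)$ exceeds those of the other two packages by $4h+d$ and $4h-d$. So $(1,1,1)$ is demanded only if $|d|\leqslant4h$, and the demand is $(1,1,1)$ or $0$ if $|d|<4h$.

Let the player alternate between $(2,2,1)$ and $(1,2,2)$ until the demand vanishes, and then bid $(0,0,5)$. This keeps $d\in\{0,h\}$ and $p_3=h$. It earns $1-5h>0$, which is the largest possible payoff.

An optimal strategy therefore ends with $k_3=5$ and never raises $p_3$. By the eligibility rule, each of its bids has norm at least $5$, and so contains an item of category $3$. Hence the opponent never demands $(2,0,5)$ or $(0,2,5)$. The demand is thus $(1,1,1)$ in every nonfinal round, and $0$ in the final one.

It follows that $p_1+p_2\geqslant1-h$ at the end, so there are at least $(n-1)/3$ nonfinal rounds. In each of them, $d$ is a multiple of $h$ with $|d|\leqslant4h$. Within one phase, every nonfinal round changes $d$ by the same amount, namely $2h$, $h$ or $-h$. A phase therefore contains at most nine nonfinal rounds, and there are at least $(n-1)/27$ phases. ∎

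## VI. Conclusion

The optimality of constant bids under substitutes is the case $C=\emptyset$ of a sharp bound of $\#C$ switches, valid under Assumptions 1 and 2. Without these assumptions, the worst-case number of switches is $0$ for one category [2] and exactly $2$ for two categories. For three categories, it can be of the order of the number of rounds.

These results concern perfect information and opponents whose demands depend only on the current price. We leave open the case of opponents who are themselves constrained by the eligibility rule. We also do not know whether, against a single opponent with three categories, any fixed additive accuracy can be achieved with a number of switches independent of the increments.
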